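# Unit Roots in Grouped Panel Data Models: The Minimax Rate without Group Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a panel autoregression with $N$ units, $T$ periods, and time effects specific to each of $G$ latent groups. The number $G$ is fixed. The groups have non-vanishing but possibly very unequal shares and need not be separated. The errors are independent and sub-Gaussian, with unknown variances that may vary over units and time between two positive constants. We prove that the minimax rate for the autoregressive coefficient $\theta$ in a $1/T$-neighborhood of one is $T^{-1}N^{-1/(2G)}$, and that this is also the detection boundary for unit root tests. With known groups the rate is $T^{-1}N^{-1/2}$. The minimax rate is attained by a spectral estimator that never classifies the units. If $T\le N$, the same estimator attains the known-group rate at every $\theta\ge0$ for which $T(1-\theta)$ exceeds a constant. We also give extensions to strictly exogenous covariates and to well-separated groups.

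## 1. Introduction

This paper is about the panel autoregression
$$
y_{it}=\theta y_{i,t-1}+\alpha_{g_it}+v_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T. \tag{1}
$$
The outcomes $y_{i0},\dots,y_{iT}$ are observed. The memberships $g_i\in\{1,\dots,G\}$, the time effects $\alpha_{\gamma t}$, and the errors $v_{it}$ are not. The number $G$ is fixed and known, and each group contains a non-vanishing share of the units. The errors are independent, centered, and sub-Gaussian. Their distributions are unknown and may depend on $i$ and $t$, with variances between two positive constants. The root $\theta$ is non-negative and at most $1+O(1/T)$, and the initial values are $O(\sqrt T)$.

Grouped time effects are due to Bonhomme and Manresa [5]. Chetverikov and Manresa [7] showed how to estimate such models by spectral methods, without searching over partitions of the units. Their dynamic results require $|\theta|<1$, and they describe the removal of this condition as difficult. They also leave open inference when the groups are not well separated. Both restrictions matter when the question is whether shocks are permanent, as in studies of convergence among latent clubs of countries.

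We determine what can be learned about $\theta$ near one when both restrictions are dropped. If the groups are known, the error in estimating $\theta$ is of order $T^{-1}N^{-1/2}$. The factor $N^{-1/2}$ is the reason for using panels to test for unit roots [10]. We show that with latent groups, whose shares may be unequal, the minimax error is of order
$$
\frac{1}{T\,N^{1/(2G)}}. \tag{2}
$$
No uniformly valid unit root test can guarantee non-trivial power against alternatives of smaller order, and we construct a test that detects alternatives of this order. With four groups, halving the error requires 256 times as many units, compared with four times as many when the groups are known. The loss is confined to roots near one. Once $T(1-\theta)$ exceeds a constant, our estimator attains the known-group rate, provided $T\le N$.

The exponent has a simple explanation. Suppose that $\theta$ is near one and we form residuals using a slightly smaller value $\theta-\delta$. The residuals of any two periods then have covariance of order $\delta$. They behave as if each unit had a small Gaussian random effect, whose signal-to-noise ratio over the whole sample is of order $T\delta$. A distribution on $G$ points can reproduce the first $2G-1$ moments of that effect. The first moment it cannot reproduce is of size $(T\delta)^G$, and it is visible only if it exceeds $N^{-1/2}$.

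The harder task is to show that nothing worse can happen. The group effects are arbitrary sequences, so they might offset the correlation created by a wrong root, and the error distributions are unknown. Our estimator proceeds in three steps. It first assigns the periods at random to $G(2G+1)$ classes and sums each unit's residuals within classes. It then computes canonical correlations between products of these sums, together with trimmed traces of some covariance matrices. Finally, it reports the smallest root at which all these statistics are small. The main idea of the analysis is to apply Tverberg's theorem [15] to the group effects. This produces $2G$ averages of residuals that use disjoint periods but have *exactly* the same group effects, however large or irregular those effects are. A positive definite moment matrix then gives a signal of order $(T\delta)^G$ that the groups cannot cancel.

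Panel unit root tests with common factors were developed in [4, 12]. Wichert, Becheri, Drost and van den Akker [17] derive their power envelope, at the scale $T^{-1}N^{-1/2}$, under strong factors. Moon, Perron and Phillips [13] find the scale $T^{-1}N^{-1/4}$ under unit-specific trends. Zhu [19] and Armstrong, Weidner and Zeleneev [2] allow factors of any strength, and hence unseparated groups, but their regressors are strictly exogenous. Bai and Mones [3] prove that dynamic factor models are identified for generic factors, which does not give a uniform rate. To our knowledge, neither the rate (2) nor a procedure attaining it has appeared before.

Several ingredients come from earlier work. Alvarez and Arellano [1] observed that, with individual effects, identification at a unit root can fail when the variances change at a constant rate. The covariance identity in our lower bound extends their observation to nearby pairs of roots. Lindsay [11] estimated the common variance of a univariate Gaussian mixture by the first root of a moment determinant. Wu and Yang [18] obtained the exponent $1/(2G)$ for that variance and used Gauss quadrature in their analysis. Rank restrictions implied by conditional independence are used by Kasahara and Shimotsu [9]. Removing a fixed number of spectral components to control group effects of unknown size is an idea we take from [7].

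We also prove two extensions. The first adds strictly exogenous covariates that satisfy a rank condition, and assumes $T^2\le N$. Their slopes are then estimable at the rate $(NT)^{-1/2}$ uniformly in $\theta$, without separation and without the factor structure imposed on covariates in [7]. The second assumes bounded, well-separated group effects and $\log N=o(T)$. A post-spectral estimator then equals the known-group estimator with high probability, including at a unit root.

Section 2 defines the estimator, Section 3 states the main theorems, and Section 4 states the extensions. The main proofs are in Section 5. Appendix A contains four lemmas, and Appendix B proves the extensions.

## 2. Estimation

The parameter space is $\Theta=[0,1+C_2/T]$ for a constant $C_2>0$. For a candidate root $\tau\in\Theta$, let $u_i(\tau)\in\mathbb R^T$ have entries $y_{it}-\tau y_{i,t-1}$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{sv}_j(M)$ for the $j$-th largest singular value of $M$.

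### 2.1. Canonical Correlation Statistic

Let $K=G(2G+1)$. Independently of the data, draw labels $\ell_1,\dots,\ell_T$ that are i.i.d. uniform on $\{1,\dots,K\}$. Let $\iota_k\in\{0,1\}^T$ indicate the periods with $\ell_t=k$, and put
$$
U_{ik}(\tau)=T^{-1/2}\iota_k'u_i(\tau).
$$
For $A\subset\{1,\dots,K\}$, let $H_A(\tau)\subset\mathbb R^N$ be the span of the vectors
$$
\Big(\prod_{k\in S}U_{ik}(\tau)\Big)_{i=1}^N,\qquad S\subset A,
$$
where an empty product equals one. Let $\Pi_A(\tau)$ be the orthogonal projection onto $H_A(\tau)$, and define
$$
\rho(\tau)=\max_A\ \mathrm{sv}_{G+1}\big(\Pi_{A^c}(\tau)\Pi_A(\tau)\big).
$$
These singular values are uncentered sample canonical correlations. At $\tau=\theta$, different classes are linked only through group membership, so at most $G$ of the correlations should be large.

### 2.2. Trace Statistics

For $L\in\{1,2,4,\dots\}$ with $L\le T/2$, let $n_L=\lfloor T/(2L)\rfloor$. Cut the first $2Ln_L$ periods into consecutive blocks of length $L$. Let $S_1$ and $S_2$ be the $T\times n_L$ matrices whose $j$-th columns are $L^{-1/2}$ times the indicators of blocks $2j-1$ and $2j$, respectively. Put
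$$
M_L(\tau)=\frac1N\sum_{i=1}^NS_1'u_i(\tau)u_i(\tau)'S_2,\qquad \varepsilon_L=\sqrt{\frac{n_L}{N}}+\frac{n_L}{N}.
$$
For a square matrix $M$, let $\mathrm{trim}(M)$ be the trace of what remains after the $2G+2$ leading terms of its singular value decomposition are removed.

### 2.3. Spectral Estimator

Fix $\kappa>0$. We call $\tau\in\Theta$ *accepted* if
$$
\rho(\tau)\le\kappa/\sqrt N \tag{3}
$$
and
$$
\mathrm{trim}(M_L(\tau))\le\kappa(1-\tau)L\,\varepsilon_L\quad\text{for every $L$ as above with }(1-\tau)L\ge1. \tag{4}
$$
The estimator $\hat\theta$ is the infimum of the accepted values. If there are none, we set $\hat\theta=0$.

**Remark 2.1 (Why the Smallest Accepted Value).** A candidate below $\theta$ leaves positive serial correlation in the residuals, and our power arguments use this sign. Taking the infimum means that we never need to reject a candidate above $\theta$. ∎

**Remark 2.2 (Computation and Tuning).** The search is over one scalar, and no partition of the units is formed. For fixed $G$, checking (3) and (4) takes time linear in $N$ and polynomial in $T$. The cost is exponential in $G^2$, however, and we have not calibrated $\kappa$ or the constants below for applied use. ∎

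## 3. Asymptotic Theory

Memberships, time effects, and initial values are treated as non-stochastic. In this section the time effects are completely unrestricted. They may be unbounded, and different groups may share the same sequence. The sub-Gaussian norm is denoted by $\|\cdot\|_{\psi_2}$.

### 3.1. Upper Bound

**Assumption 3.1.** The errors $v_{it}$ are independent over $i$ and $t$ and have mean zero. For constants $\Lambda>1$ and $C_1\ge2\sqrt\Lambda$, their variances satisfy $\Lambda^{-1}\le\sigma_{it}^2\le\Lambda$, and $\|v_{it}\|_{\psi_2}\le C_1$.

**Assumption 3.2.** For a constant $c_1>0$, every group $\gamma$ has $N_\gamma\ge c_1N$ members.

**Assumption 3.3.** We have $\theta\in\Theta$, and $\max_i|y_{i0}|\le C_3\sqrt T$ for a constant $C_3>0$.

The inequality $C_1\ge2\sqrt\Lambda$ only ensures that Gaussian errors are allowed. Independence over time is stronger than the martingale condition used for the dynamic model in [7]. Assumption 3.2 is also imposed there. We write $\mathcal M(\theta)$ for the set of processes (1) that have root $\theta$ and satisfy Assumptions 3.1–3.3.

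**Theorem 3.1 (Rate of the Spectral Estimator).** *There is a constant $C_*$, depending only on $G$ and $\Lambda$, for which the following holds. Define*
$$
r(\theta)=
\begin{cases}
\dfrac{1}{T\,N^{1/(2G)}}, & T(1-\theta)\le C_*,\\[2ex]
\sqrt{\dfrac{1-\theta}{NT}}+\dfrac{1-\theta}{N}, & T(1-\theta)>C_*.
\end{cases}
$$
*For every $\eta\in(0,1)$ there is $\kappa_0$ such that, for each $\kappa\ge\kappa_0$, one can find $C$ and $n_0$ with*
$$
\mathrm P\big(0\le\theta-\hat\theta\le C\,r(\theta)\big)\ge1-\eta
$$
*for all $N\wedge T\ge n_0$, all $\theta\in\Theta$, and all processes in $\mathcal M(\theta)$. The number $\kappa_0$ depends only on $\eta$, $G$, and the constants in the assumptions. The numbers $C$ and $n_0$ depend only on these and on $\kappa$.*

The probability includes the draw of the labels. The relative size of $N$ and $T$ is unrestricted, and $T$ may stay fixed at any value above $n_0$. The theorem also shows that $\{\tau\in\Theta:0\le\tau-\hat\theta\le Cr(\tau)\}$ is a uniformly valid confidence set.

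### 3.2. Lower Bound

The $G$-point Gauss–Hermite rule consists of nodes $\xi_1,\dots,\xi_G$ and positive weights $\pi_1,\dots,\pi_G$ such that $\sum_\gamma\pi_\gamma\xi_\gamma^j$ equals the $j$-th standard normal moment for $j=0,\dots,2G-1$. For two roots, define the testing risk
$$
\mathcal R(\theta_0,\theta_1)=\inf_\varphi\Big\{\sup_{\mathcal M(\theta_0)}\mathbb E\varphi+\sup_{\mathcal M(\theta_1)}\mathbb E(1-\varphi)\Big\},
$$
where the infimum is over all tests, including randomized ones.

**Theorem 3.2 (Lower Bound).** *Suppose that $c_1\le\min_\gamma\pi_\gamma/2$, and fix $0<c_0<\min(C_2,\log\Lambda)$. For every $\eta\in(0,1)$ there are $c>0$ and $n_0$ with the following property. If $N\wedge T\ge n_0$ and $\theta_0<\theta_1$ lie in $\Theta$, then $\mathcal R(\theta_0,\theta_1)\ge1-\eta$ in each of two cases:*

*(i) both roots lie in $[1-c_0/T,\,1+c_0/T]$, and $\theta_1-\theta_0\le c\,T^{-1}N^{-1/(2G)}$;*

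*(ii) $\theta_0<1$ and $\theta_1-\theta_0\le c\sqrt{(1-\theta_0)/(NT)}$.*

Any estimator defines a test by choosing the nearer root. Its worst-case probability of an error of at least $(\theta_1-\theta_0)/2$ is therefore at least $(1-\eta)/2$. Thus $r(\theta)$ is the minimax rate near every $\theta$ with $T|1-\theta|\le c_0$, and near every $\theta$ with $C_*<T(1-\theta)\le N$. We do not determine the local rate at the remaining values of $\theta$. The condition on $c_1$ allows the unequal group shares that the quadrature rule requires.

**Remark 3.1 (The Least Favorable Processes).** The processes in the proof have Gaussian errors, zero initial values, and bounded time effects. In case (i), the variances are proportional to $(\theta_0\theta_1)^t$. If $\theta_0\theta_1=1$, the errors are i.i.d. under both roots. Hence (2) remains the minimax rate over $[1-c_0/T,1+c_0/T]$ even for i.i.d. Gaussian errors with unknown variance. If one of the roots equals one, the variances change over the whole sample by a fraction $O(N^{-1/(2G)})$. We do not study tests of $\theta=1$ that rely on exactly constant variances. ∎

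**Remark 3.2 (Groups and Factors).** Suppose that $\alpha_{g_it}$ is replaced by $\lambda_i\phi_t$ with unrestricted loadings. Identity (12) below then gives testing risk one for any two roots in $[1-c_0/T,1+c_0/T]$, for large $T$ and every $N$. So a method that uses only the low rank of the group effects cannot attain (2). Their discreteness has to be used. ∎

### 3.3. Unit Root Tests

**Corollary 3.1 (Detection Boundary).** *Let $h=T^{-1}N^{-1/(2G)}$, and let the conditions of Theorems 3.1 and 3.2 hold.*

*(i) The test that rejects when $\hat\theta<1-Ch$ has size at most $\eta$ under $\theta\ge1$. Its power is at least $1-\eta$ against every process with $\theta<1-Ch$.*

*(ii) If a test has size at most $\eta$ over $\mathcal M(1)$, then its worst-case power over $\mathcal M(\theta)$ is at most $2\eta$ whenever $0<|\theta-1|\le\min(c,c_0)h$.*

Part (i) follows from the two inequalities in Theorem 3.1. Part (ii) is Theorem 3.2(i) with one root equal to one.

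## 4. Extensions

### 4.1. Model with Covariates

We now add a fixed number $d$ of non-stochastic covariates:
$$
y_{it}=\theta y_{i,t-1}+x_{it}'\beta+\alpha_{g_it}+v_{it},\qquad\beta\in\mathbb R^d. \tag{5}
$$
Let $X_l$ be the $N\times T$ matrix of covariate $l$, and let $X=(X_1,\dots,X_d)$.

**Assumption 4.1.** For constants $C_4,c_2>0$: (i) $T^{-1}\sum_t\|x_{it}\|^2\le C_4$ for all $i$; (ii) the smallest eigenvalue of $X'X/N$ is at least $c_2$; (iii) $T^2\le N$.

Part (ii) excludes time-invariant covariates. No factor structure is required, and the covariates may be related to the groups in any way compatible with (ii).

Redefine the residuals as $u_{it}(\tau,b)=y_{it}-\tau y_{i,t-1}-x_{it}'b$, and collect them in an $N\times T$ matrix $\mathcal U(\tau,b)$. As in Chamberlain [6] (see also Higgins [8]), regress each period on the entire covariate history. Let $B_1(\tau,b),\dots,B_d(\tau,b)$ be the $T\times T$ blocks of $(X'X)^{-1}X'\mathcal U(\tau,b)$. Let $S_0$ be the $T\times(2G+3)$ matrix whose columns are the unit-norm indicators of consecutive blocks of length $\lfloor T/(2G+3)\rfloor$.

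A pair $(\tau,b)$ is accepted if (3) and (4) hold for the new residuals and, for every $l$,
$$
|\mathrm{trim}(B_l(\tau,b))|\le\kappa\sqrt{T/N},\qquad \mathrm{sv}_{G+2}(S_0'B_l(\tau,b)S_0)\le\kappa/\sqrt N. \tag{6}
$$
Let $(\hat\theta,\hat\beta)$ be a point with the smallest first coordinate in the closure of the accepted set, or zero if there is no such point.

**Theorem 4.1 (Covariates).** *In model (5), let Assumptions 3.1–3.3 and 4.1 hold.*

*(i) With constants chosen as in Theorem 3.1, which may also depend on $d,C_4,c_2$ but not on $\beta$, we have with probability at least $1-\eta$*
$$
0\le\theta-\hat\theta\le Cr(\theta),\qquad\|\hat\beta-\beta\|\le\frac{C}{\sqrt{NT}}.
$$
*If $T(1-\theta)\le C_*$, then on the same event $\theta-\hat\theta\le Ch_\beta$, where*
$$
h_\beta=\frac1T\min\Big\{\frac{1}{N^{1/(2G)}},\ \frac{1}{\|\beta\|\sqrt N}\Big\}.
$$

*(ii) Suppose also that $\max_l\|X_l\|\le C_5\sqrt N$ for a constant $C_5$. Then Theorem 3.2(i) holds for model (5), even if $\beta$ is known, with $h_\beta$ in place of $T^{-1}N^{-1/(2G)}$.*

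A covariate whose slope is bounded away from zero thus restores the rate $T^{-1}N^{-1/2}$ near the unit root.

### 4.2. Post-Spectral Estimator

Let $\hat u_i$ be the residual vector at the spectral estimator. Following Mugnier [14], measure the dissimilarity of two units by
$$
\hat D(i,j)=\max_{k\ne i,j}\big|T^{-1}(\hat u_i-\hat u_j)'\hat u_k\big|.
$$
Apply single-linkage clustering until $G$ clusters remain. As in [7], the post-spectral estimator is pooled least squares with cluster-by-period intercepts.

**Assumption 4.2.** For constants $C_6,c_3>0$, we have $|\alpha_{\gamma t}|\le C_6$ for all $\gamma$ and $t$, and $T^{-1}\sum_t(\alpha_{\gamma t}-\alpha_{\gamma't})^2\ge c_3$ for $\gamma\ne\gamma'$. Also, $N,T\to\infty$ with $\log N=o(T)$.

**Theorem 4.2 (Well-Separated Groups).** *Add Assumption 4.2 to the conditions of Theorem 3.1 or of Theorem 4.1(i). Uniformly over $\theta\in\Theta$, the clusters equal the true groups with probability at least $1-\eta-o(1)$. On that event, the post-spectral estimator equals least squares with known groups.*

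## 5. Proofs of Theorems 3.1 and 3.2

### Proof of Theorem 3.1

The letters $c$ and $C$ denote positive constants with the dependence allowed in the theorem. In Steps 1 and 2 they do not depend on $\kappa$. We take $n_0$ large whenever needed. Each good event below is chosen to fail with probability at most $\eta/10$.

Let $f_t=\theta^{t-1}$ and $R_{ts}=\theta^{t-s-1}1\{t>s\}$. Write $\alpha_\gamma$ and $v_i$ for the vectors of time effects and errors, and let $\Omega_i=\mathrm{diag}(\sigma_{i1}^2,\dots,\sigma_{iT}^2)$. Iterating (1), we obtain with $\delta=\theta-\tau$
$$
u_i(\tau)=(I+\delta R)\alpha_{g_i}+\delta y_{i0}f+(I+\delta R)v_i. \tag{7}
$$
The covariance matrix of this vector is $\Gamma_i=(I+\delta R)\Omega_i(I+\delta R)'$. For $t>s$,
$$
\Gamma_i(t,s)=\delta\theta^{t-s-1}\Big(\sigma_{is}^2+\delta\theta\sum_{j=0}^{s-2}\theta^{2j}\sigma_{i,s-1-j}^2\Big). \tag{8}
$$
As $i$ varies, the first two terms of (7) stay in a subspace of dimension at most $G+1$. Consequently,
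$$
M_L(\tau)=M_0+\bar M+Z,\qquad\mathrm{rank}(M_0)\le2G+2, \tag{9}
$$
where
$$
\bar M=\frac1N\sum_iS_1'\Gamma_iS_2,\qquad Z=\frac1N\sum_iS_1'(I+\delta R)(v_iv_i'-\Omega_i)(I+\delta R)'S_2.
$$

**Step 1. The true root satisfies (4).** At $\tau=\theta$ we have $\bar M=0$, because $S_1$ and $S_2$ use disjoint periods. Lemmas A.1 and A.2 give $\mathbb E|\mathrm{trim}(M_L(\theta))|\le C\varepsilon_L$. By Markov's inequality, (4) fails at a given $L$ with probability at most $C/(\kappa(1-\theta)L)$. The sum of these bounds over dyadic $L$ with $(1-\theta)L\ge1$ is at most $2C/\kappa$. This is below $\eta/10$ if $\kappa_0$ is large.

**Step 2. The true root satisfies (3).** On a good event, every class contains at least $T/(2K)$ periods. Condition on such labels. Then $U_i(\theta)=a_{g_i}+V_i$, where $a_\gamma\in\mathbb R^K$ is non-random and $V_{ik}=T^{-1/2}\iota_k'v_i$. The coordinates of $V_i$ are independent and centered. Their variances are at least $1/(2K\Lambda)$, and their sub-Gaussian norms are at most $C$.

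Call a polynomial multi-affine if it has degree at most one in each variable. For such a polynomial $P$, let $|P|_*^2$ be the sum, over $\gamma$, of the squared coefficients of $P(a_\gamma+\cdot)$. Distinct multi-affine monomials in $V_i$ are orthogonal, so Assumption 3.2 gives
$$
\frac1N\sum_i\mathbb EP(U_i)^2\ge c|P|_*^2.
$$
On the event of Lemma A.3, applied to the $V_i$, the same bound holds for $N^{-1}\sum_iP(U_i)^2$ and all such $P$, with $c/2$ in place of $c$.

Let $P$ use only variables in $A$, let $Q$ use only variables in $A^c$, and let both be multi-affine. Suppose that $P(a_\gamma)=0$ for every $\gamma$. By independence,
$$
\mathbb E[P(U_i)Q(U_i)]=P(a_{g_i})Q(a_{g_i})=0.
$$
On the same event, therefore,
$$
\Big|\frac1N\sum_iP(U_i)Q(U_i)\Big|\le\frac{C|P|_*|Q|_*}{\sqrt N}\le\frac{C}{\sqrt N}\Big(\frac1N\sum_iP(U_i)^2\Big)^{1/2}\Big(\frac1N\sum_iQ(U_i)^2\Big)^{1/2}.
$$
The vectors $(P(U_i))_i$ obtained in this way form a subspace of $H_A(\theta)$ of codimension at most $G$. The Courant–Fischer theorem gives $\rho(\theta)\le C/\sqrt N$. Together with Step 1, this shows that $\theta$ is accepted when $\kappa_0$ is large. Hence $\hat\theta\le\theta$.

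It remains to show that every accepted $\tau<\theta$ satisfies $\delta\le Cr(\theta)$.

**Step 3. The case $T(1-\theta)>C_*$.** Take $C_*\ge16$, and put $m=1/(1-\theta)$ and $\Delta=\delta m$. Choose the dyadic $L$ with $m\le L<2m$, and write $n=n_L$. Then $n\ge T/(8m)>C_*/8$. The row and column sums of $R$ are at most $m$, so $\|R\|\le m$. Since $S_1'\Omega_iS_2=0$,
$$
\|\bar M\|\le2\Lambda\Delta(1+\Delta).
$$

Next we bound the trace from below. As $\theta^L\le e^{-1}$, we have $\sum_{j=0}^{s-2}\theta^{2j}\ge m/4$ for $s>2L$. Also, $1+\theta\Delta/4\ge(1+\Delta)/8$. This is clear if $\theta\ge1/2$, and otherwise it follows from $\Delta\le\theta m\le1$. For $t>s>2L$, formula (8) now gives
$$
\Gamma_i(t,s)\ge\frac{\delta\theta^{t-s-1}(1+\Delta)}{8\Lambda}.
$$
The sum of $\theta^{t-s-1}$ over $s$ in one block and $t$ in the next is $(\sum_{j<L}\theta^j)^2\ge m^2/3$. So every diagonal entry of $\bar M$ after the first is at least $\Delta(1+\Delta)/(48\Lambda)$. The first entry is non-negative, and thus
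$$
\mathrm{tr}(\bar M)\ge\frac{n\Delta(1+\Delta)}{96\Lambda}.
$$
We can therefore fix $C_*$, depending only on $G$ and $\Lambda$, so that $(8G+8)\|\bar M\|\le\mathrm{tr}(\bar M)/2$.

Writing $\delta R=\Delta(R/m)$ expresses $Z$ as a combination of four matrices that do not depend on $\tau$, with coefficients $1,\Delta,\Delta,\Delta^2$. By Lemma A.2 and Markov's inequality, there is a good event on which
$$
\|Z\|+|\mathrm{tr}(Z)|\le C(1+\Delta)^2\varepsilon_L\quad\text{for all }\tau<\theta.
$$
Lemma A.1 and (9) then give
$$
\mathrm{trim}(M_L(\tau))\ge cn\Delta(1+\Delta)-C(1+\Delta)^2\varepsilon_L.
$$

We have $1\le(1-\tau)L\le2(1+\Delta)$, so this $L$ appears in (4). Acceptance of $\tau$ therefore implies
$$
\frac{\Delta}{1+\Delta}\le\frac{C\varepsilon_L}{n}=C\Big(\frac1{\sqrt{nN}}+\frac1N\Big).
$$
For large $N$ the right-hand side is below $1/2$, and so $\Delta$ obeys the same bound with $2C$. Dividing by $m$ and using $n\ge T/(8m)$ gives $\delta\le Cr(\theta)$.

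**Step 4. Mixed moments when $T(1-\theta)\le C_*$.** In this case $c\le\theta^j\le C$ for $0\le j\le2T$. For $\tau<\theta$, put
$$
\Delta=T\delta,\qquad\nu=\sqrt{\Delta(1+\Delta)},
$$
and note that $\Delta\le\nu$. By (7), $U_{ik}(\tau)=a_{g_ik}+\zeta_{ik}$, where
$$
a_{\gamma k}=T^{-1/2}\iota_k'(I+\delta R)\alpha_\gamma,\qquad\zeta_{ik}=T^{-1/2}\iota_k'\{\delta y_{i0}f+(I+\delta R)v_i\}.
$$
Moments and cumulants of $\zeta_i$ are taken conditionally on the labels. We claim that, on a good event for the labels, the following holds for every $\tau<\theta$. There are numbers $\mu_{\gamma q}$ such that
$$
\Big|\frac1{N_\gamma}\sum_{i:g_i=\gamma}\mathbb E\prod_{k\in S}\frac{\zeta_{ik}}{\nu}-\mu_{\gamma,|S|}\Big|\le\frac C{\sqrt T}\quad\text{for all $\gamma$ and }S\subset\{1,\dots,K\}, \tag{10}
$$
and each matrix $(\mu_{\gamma,q+q'})_{q,q'=0}^G$ has smallest eigenvalue at least $c$.

The means, and the covariances for $k\ne l$, are
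$$
\mathbb E\zeta_{ik}=\Delta\,\frac{y_{i0}}{\sqrt T}\,\frac{\iota_k'f}{T},\qquad
\mathrm{Cov}(\zeta_{ik},\zeta_{il})=\Delta\,\frac{\iota_k'(R\Omega_i+\Omega_iR')\iota_l}{T^2}+\Delta^2\,\frac{\iota_k'R\Omega_iR'\iota_l}{T^3}.
$$
The entries of $f$, of $R\Omega_i+\Omega_iR'$, and of $R\Omega_iR'/T$ are bounded. So each coefficient of $\Delta$ or $\Delta^2$ above is a bounded function of the labels that changes by at most $C/T$ when one label changes. By the Efron–Stein inequality, its variance is at most $C/T$. Its average over the labels does not depend on $k$ or $l$.

Let $d_i$ be the sum of the absolute deviations of all these coefficients from their averages. It does not depend on $\tau$, and $d_i\le C$. By Markov's inequality, $N^{-1}\sum_id_i\le C/\sqrt T$ on a good event. Moreover,
$$
|\mathbb E\zeta_{ik}-\bar e_i|\le\nu d_i,\qquad|\mathrm{Cov}(\zeta_{ik},\zeta_{il})-\bar c_i|\le\nu^2d_i,
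$$
where
$$
\bar e_i=\frac{\Delta y_{i0}}{KT^{3/2}}\sum_tf_t,\qquad\bar c_i=\frac1{K^2T}\sum_{t\ne s}\Gamma_i(t,s).
$$
Assumption 3.3 gives $|\bar e_i|\le C\nu$. By (8), $\Gamma_i(t,s)$ lies between constant multiples of $\delta+\delta^2(s-1)$ for $t>s$. Hence $c\nu^2\le\bar c_i\le C\nu^2$.

Now consider higher cumulants. The coefficient of $v_{it}$ in $\zeta_{ik}$ is at most $T^{-1/2}(1\{\ell_t=k\}+C\Delta)$ in absolute value, and each period belongs to only one class. By independence over $t$, the joint cumulant of $q\ge3$ distinct coordinates of $\zeta_i$ is therefore bounded in absolute value by
$$
CT^{1-q/2}\Delta^{q-1}(1+\Delta)\le CT^{-1/2}\nu^q.
$$

Let $Y_i\sim N(\bar e_i/\nu,\ \bar c_i/\nu^2)$. Expanding moments into cumulants gives
$$
\Big|\mathbb E\prod_{k\in S}\frac{\zeta_{ik}}\nu-\mathbb EY_i^{|S|}\Big|\le C(d_i+T^{-1/2}).
$$
Averaging within groups proves (10) with $\mu_{\gamma q}=N_\gamma^{-1}\sum_{i:g_i=\gamma}\mathbb EY_i^q$. The mean and variance of $Y_i$ lie in a fixed compact subset of $\mathbb R\times(0,\infty)$. The matrices $(\mathbb EY_i^{q+q'})_{q,q'=0}^G$ are thus uniformly positive definite, and so are their averages. This proves the claim.

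**Step 5. Equalizing the group effects.** Fix $\tau<\theta$ and consider the $K$ points $(a_{1k},\dots,a_{Gk})\in\mathbb R^G$. Since $K=(2G-1)(G+1)+1$, Lemma A.4 applies with $2G$ parts. It gives a partition $I_1,\dots,I_{2G}$ of the classes, weights $w_k\ge0$ that sum to one on each part, and numbers $\bar a_\gamma$ such that
$$
\sum_{k\in I_j}w_ka_{\gamma k}=\bar a_\gamma\quad\text{for all $j$ and }\gamma.
$$
Define
$$
W_{ij}=\sum_{k\in I_j}w_kU_{ik}(\tau)=\bar a_{g_i}+\sum_{k\in I_j}w_k\zeta_{ik}.
$$
A product of $q$ distinct variables $W_{ij}-\bar a_{g_i}$ is a convex combination of products of $q$ distinct coordinates of $\zeta_i$. The weights in this combination do not depend on $i$. So (10) holds for these products too.

For a polynomial $p(x)=\sum_{q=0}^Gp_qx^q$, define its polarization
$$
p^\circ(x_1,\dots,x_G)=\sum_{q=0}^Gp_q\binom Gq^{-1}\sum_{|J|=q}\ \prod_{j\in J}x_j.
$$
This is the only symmetric multi-affine polynomial with $p^\circ(x,\dots,x)=p(x)$. It follows that polarization commutes with translation. Put
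$$
P_i=p^\circ(W_{i1},\dots,W_{iG}),\qquad Q_i=p^\circ(W_{i,G+1},\dots,W_{i,2G}).
$$
With $A=I_1\cup\dots\cup I_G$, we have $(P_i)_i\in H_A(\tau)$ and $(Q_i)_i\in H_{A^c}(\tau)$.

Write $p(\bar a_\gamma+x)=\sum_qp_{\gamma q}x^q$, and define a norm by
$$
\|p\|_\tau^2=\sum_\gamma\sum_qp_{\gamma q}^2(1+\Delta)^{2q}.
$$
Expand $P_iQ_i$ around $\bar a_{g_i}$ and apply Step 4 and Assumption 3.2. For large $T$ this gives
$$
\begin{aligned}
\frac1N\sum_i\mathbb E[P_iQ_i]
&=\sum_\gamma\frac{N_\gamma}{N}\sum_{q,q'}p_{\gamma q}p_{\gamma q'}\nu^{q+q'}\big\{\mu_{\gamma,q+q'}+O(T^{-1/2})\big\}\\
&\ge c\sum_\gamma\sum_qp_{\gamma q}^2\nu^{2q}\ \ge\ c\Big(\frac\Delta{1+\Delta}\Big)^G\|p\|_\tau^2.
\end{aligned}\tag{11}
$$
The last inequality uses $\nu^2=(1+\Delta)^2\cdot\Delta/(1+\Delta)$.

**Step 6. Passing to sample moments.** Let $z_i\in\mathbb R^{2K}$ have coordinates $T^{-1/2}\iota_k'v_i$ and $T^{-3/2}\iota_k'(Rv_i+y_{i0}f)$. These vectors do not depend on $\tau$. Given the labels, they are independent and have bounded moments of every fixed order.

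Each $\zeta_{ik}/(1+\Delta)$ is a convex combination of two coordinates of $z_i$. Within a group, $P_i$ and $Q_i$ are therefore polynomials in $z_i$ of degree at most $G$, with coefficients bounded by $C\|p\|_\tau$. By Lemma A.3 and (11), there is one good event on which, for all $\tau<\theta$ and all $p$,
$$
\frac1N\sum_iP_iQ_i\ge\Big\{c\Big(\frac\Delta{1+\Delta}\Big)^G-\frac C{\sqrt N}\Big\}\|p\|_\tau^2,\qquad\frac1N\sum_i(P_i^2+Q_i^2)\le C\|p\|_\tau^2.
$$

Suppose that the first term in braces is at least twice the second. Then the linear map $p\mapsto(P_i)_i$ is injective, so its image is a subspace of $H_A(\tau)$ of dimension $G+1$. Each non-zero vector in this subspace has cosine at least $c(\Delta/(1+\Delta))^G$ with a vector in $H_{A^c}(\tau)$. By the Courant–Fischer theorem,
$$
\rho(\tau)\ge c\Big(\frac{\Delta}{1+\Delta}\Big)^G.
$$
Whether or not the supposition holds, (3) thus implies $(\Delta/(1+\Delta))^G\le C/\sqrt N$. For large $N$ this gives $T\delta=\Delta\le CN^{-1/(2G)}$, as required. ∎

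### Proof of Theorem 3.2

All processes below have Gaussian errors and $y_{i0}=0$. Let $\delta=\theta_1-\theta_0$. When the time effects are zero, we use any memberships that satisfy Assumption 3.2. Steps 1–3 treat case (i).

**Step 1. A change of root equals one Gaussian factor.** Let $\mathbb P_1$ be the process with root $\theta_1$, zero time effects, and variances $\sigma_t^2=(\theta_0\theta_1)^{t-T/2}$. Put $\tilde\sigma_t^2=(\theta_0/\theta_1)\sigma_t^2$. As $c_0<\log\Lambda$, both variance sequences lie in $[\Lambda^{-1},\Lambda]$ for large $T$.

Drop the index $i$, and let $u_t=y_t-\theta_0y_{t-1}=v_t+\delta y_{t-1}$. The map from $(y_1,\dots,y_T)$ to $u$ is a bijection. Define
$$
\omega_t=\sigma_t^2+\delta\theta_1\mathrm{Var}(y_{t-1}).
$$
The recursion $\mathrm{Var}(y_t)=\theta_1^2\mathrm{Var}(y_{t-1})+\sigma_t^2$ gives
$$
\omega_{t+1}-\theta_1^2\omega_t=\sigma_{t+1}^2-\theta_0\theta_1\sigma_t^2=0.
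$$
Hence $\omega_t=\sigma_1^2\theta_1^{2(t-1)}$. We also have
$$
\mathrm{Cov}(u_t,u_s)=\delta\theta_1^{t-s-1}\omega_s\quad(t>s),\qquad\mathrm{Var}(u_t)=\tilde\sigma_t^2+(\delta/\theta_1)\omega_t.
$$
Therefore, under $\mathbb P_1$,
$$
u\sim N(0,\tilde\Omega+\phi\phi'),\qquad\tilde\Omega=\mathrm{diag}(\tilde\sigma_t^2),\qquad\phi_t=\sigma_1\sqrt{\delta/\theta_1}\;\theta_1^{t-1}. \tag{12}
$$
The signal-to-noise ratio of the factor $\phi$ is
$$
\nu^2:=\phi'\tilde\Omega^{-1}\phi=\frac{\delta}{\theta_0}\sum_{t=1}^T\Big(\frac{\theta_1}{\theta_0}\Big)^{t-1}=\Big(\frac{\theta_1}{\theta_0}\Big)^T-1\le CT\delta.
$$

**Step 2. Replacing the factor by groups.** Consider processes with root $\theta_0$, variances $\tilde\sigma_t^2$, and time effects $\alpha_{\gamma t}=\xi_\gamma\phi_t$. Draw the memberships independently with probabilities $\pi_\gamma$, and call the resulting mixture $\mathbb P_0$. Since $c_1\le\min_\gamma\pi_\gamma/2$, Assumption 3.2 fails with probability $o(1)$. So, for every test $\varphi$,
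$$
\mathbb E_{\mathbb P_0}\varphi\le\sup_{\mathcal M(\theta_0)}\mathbb E\varphi+o(1).
$$
It follows that $\mathcal R(\theta_0,\theta_1)\ge1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)-o(1)$.

**Step 3. Bounding the distance.** Multiply $u$ by $\tilde\Omega^{-1/2}$, and rotate so that $\tilde\Omega^{-1/2}\phi$ lies on the first axis. Under both laws, the other coordinates are standard normal and independent of the first. The first coordinate has density $p_1$, that of $N(0,1+\nu^2)$, under $\mathbb P_1$. It has density $p_0$, that of $\sum_\gamma\pi_\gamma N(\nu\xi_\gamma,1)$, under $\mathbb P_0$.

Take $c$ small enough that $\nu^2\le1/2$. Let $p_*$ be the standard normal density, let $m_j$ be its moments, and put $m_j'=\sum_\gamma\pi_\gamma\xi_\gamma^j$. We use the Hermite expansion $e^{ax-a^2/2}=\sum_ja^j\mathrm{He}_j(x)/j!$, in which the $\mathrm{He}_j$ are orthogonal under $p_*$ with squared norms $j!$. As $m_j=m_j'$ for $j<2G$, it gives
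$$
\int\frac{(p_0-p_1)^2}{p_*}=\sum_{j\ge2G}\frac{\nu^{2j}(m_j-m_j')^2}{j!}\le C\nu^{4G}.
$$
Here we used $m_j^2\le j!$ and $(m_j')^2\le j!\exp(\max_\gamma\xi_\gamma^2)$.

Since $p_1\ge p_*/\sqrt{1+\nu^2}$, the chi-square divergence of $p_0$ from $p_1$ is at most $C\nu^{4G}$. The same bound then holds for the Kullback–Leibler divergence. The units are i.i.d. under both laws, so Pinsker's inequality yields
$$
\mathrm{TV}(\mathbb P_0,\mathbb P_1)^2\le CN(T\delta)^{2G}\le Cc^{2G}.
$$
Choosing $c$ small proves case (i).

**Step 4. Case (ii).** Use zero time effects and standard normal errors under both roots. The Kullback–Leibler divergence of the first process from the second is
$$
\frac{N\delta^2}{2}\sum_t\mathbb E_{\theta_0}y_{t-1}^2\le\frac{NT\delta^2}{2(1-\theta_0)}\le\frac{c^2}{2}.
$$
Pinsker's inequality gives the claim. ∎

## Appendix A. Technical Lemmas

**Lemma A.1.** *Let $M=M_0+E$ be a square matrix with $\mathrm{rank}(M_0)\le2G+2$. Then $|\mathrm{trim}(M)-\mathrm{tr}(E)|\le(8G+8)\|E\|$.*

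*Proof.* Let $M_1$ be the part of $M$ that is removed. It is a best approximation to $M$ of rank at most $2G+2$, so $\|M-M_1\|\le\|E\|$. Thus $M_1-M_0$ has norm at most $2\|E\|$ and rank at most $4G+4$. The claim follows from $\mathrm{trim}(M)=\mathrm{tr}(E)-\mathrm{tr}(M_1-M_0)$. ∎

**Lemma A.2.** *Let Assumption 3.1 hold, and let $F_1,F_2$ be non-random $n\times T$ matrices of norm at most one. Then $Z=N^{-1}\sum_iF_1(v_iv_i'-\Omega_i)F_2'$ satisfies*
$$
\mathbb E\|Z\|+\mathbb E|\mathrm{tr}(Z)|\le C\big(\sqrt{n/N}+n/N\big).
$$

*Proof.* For unit vectors $a$ and $b$, the quantity $a'Zb$ is an average of independent centered variables with sub-exponential norms at most $C$ [16, Proposition 2.6.1 and Lemma 2.7.7]. Apply Bernstein's inequality [16, Corollary 2.8.3] and a union bound over two $1/4$-nets of the unit sphere, each of size at most $9^n$. For $x>0$, this gives
$$
\mathrm P\Big(\|Z\|>C\sqrt{(n+x)/N}+C(n+x)/N\Big)\le2e^{-x}.
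$$
Integrating over $x$ bounds $\mathbb E\|Z\|$. Independence and bounded fourth moments give $\mathrm{Var}(v_i'F_2'F_1v_i)\le C\|F_2'F_1\|_F^2\le Cn$. Hence $\mathbb E[\mathrm{tr}(Z)^2]\le Cn/N$. ∎

**Lemma A.3.** *Let $z_1,\dots,z_N\in\mathbb R^D$ be independent, with $\mathbb E\|z_i\|^{2q}\le C'$. For every $\eta>0$ there is $C$, depending only on $D,q,G,C',\eta$, such that with probability at least $1-\eta$,*
$$
\Big|\frac1N\sum_{i:g_i=\gamma}\{P(z_i)-\mathbb EP(z_i)\}\Big|\le\frac{C|P|}{\sqrt N}
$$
*for all $\gamma$ and all polynomials $P$ of degree at most $q$. Here $|P|$ is the Euclidean norm of the coefficients.*

*Proof.* Apply Chebyshev's inequality to each of the finitely many pairs of a group and a monomial. Then use linearity in $P$. ∎

**Lemma A.4 (Tverberg [15]).** *Any list of $(J-1)(D+1)+1$ points in $\mathbb R^D$, with repetitions allowed, can be partitioned into $J$ parts whose convex hulls have a common point.*

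## Appendix B. Proofs for the Extensions

### Proof of Theorem 4.1

Put $m=T$ if $T(1-\theta)\le C_*$, and $m=1/(1-\theta)$ otherwise. In both cases $\|R\|\le Cm$. Let $\Delta=|\delta|m$, and let $x_i$ be the $T\times d$ covariate matrix of unit $i$. The right-hand side of (7) now has the additional term
$$
e_i=x_i(\beta-b)+\delta Rx_i\beta.
$$

**Step 1. Consequences of (6).** Let $D_l$ be the $l$-th $T\times N$ block of $(X'X)^{-1}X'$, so that $\|D_l\|\le C/\sqrt N$. Let $V$ be the $N\times T$ matrix of errors. Then
$$
B_l(\tau,b)=(\beta_l-b_l)I+\delta\beta_lR'+D_lV(I+\delta R')+B_{l0},\qquad\mathrm{rank}(B_{l0})\le G+1.
$$

Let $F\in\{I,R'/m\}$. For unit vectors $a_1$ and $a_2$, the variable $a_1'D_lVFa_2$ has sub-Gaussian norm at most $C/\sqrt N$. A union bound over nets gives
$$
\mathbb E\|D_lVF\|\le C\sqrt{T/N},\qquad\mathbb E\|S_0'D_lVFS_0\|\le C/\sqrt N.
$$
Also, $\mathbb E|\mathrm{tr}(D_lVF)|\le C\|FD_l\|_F\le C\sqrt{T/N}$. We work on a good event on which these three bounds hold without expectations. On it, $(\theta,\beta)$ satisfies (6) if $\kappa_0$ is large. Steps 1 and 2 of the proof of Theorem 3.1 are unchanged, so $(\theta,\beta)$ is accepted.

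Now let $(\tau,b)$ be any accepted pair. Since $\mathrm{tr}(R)=0$, Lemma A.1 and the first part of (6) give, for large $T$,
$$
T|\beta_l-b_l|\le C\Delta|\beta_l|+C(1+\Delta)\sqrt{T/N}. \tag{13}
$$

The matrix $S_0'RS_0$ is triangular, has dimension $2G+3$, and has norm at most $Cm$. With $L_0=\lfloor T/(2G+3)\rfloor$, each of its diagonal entries equals
$$
\frac1{L_0}\sum_{j=1}^{L_0-1}(L_0-j)\theta^{j-1}\ge\frac12\sum_{1\le j\le L_0/2}\theta^{j-1}\ge cm.
$$
Its determinant is thus at least $(cm)^{2G+3}$. Combined with the norm bound, this shows that its smallest singular value is at least $cm$.

By Weyl's inequality, $\mathrm{sv}_{2G+3}(S_0'(B_l-B_{l0})S_0)\le\mathrm{sv}_{G+2}(S_0'B_lS_0)$. The second part of (6) therefore gives
$$
\Delta|\beta_l|\le C|\beta_l-b_l|+C(1+\Delta)/\sqrt N.
$$
Combining this with (13), we find that for large $T$ every accepted pair satisfies
$$
\Delta\|\beta\|\le\frac{C(1+\Delta)}{\sqrt N},\qquad\|\beta-b\|\le\frac{C(1+\Delta)}{\sqrt{NT}}. \tag{14}
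$$

**Step 2. The additional term is negligible.** By (14),
$$
e_i=\frac{1+\Delta}{\sqrt N}\sum_{j=1}^{2d}\lambda_j\tilde x_{ij},\qquad|\lambda_j|\le C,
$$
where the $\tilde x_{ij}$ are the columns of $x_i$ and $Rx_i/m$. These columns are non-random, do not depend on $(\tau,b)$, and have norm at most $C\sqrt T$. The coefficients $\lambda_j$ do not depend on $i$. Let $\tau<\theta$.

Suppose first that $T(1-\theta)>C_*$. In Step 3 of the proof of Theorem 3.1, the matrix $Z$ acquires the term
$$
\frac1N\sum_iS_1'\big\{e_ie_i'+e_iv_i'(I+\delta R)'+(I+\delta R)v_ie_i'\big\}S_2.
$$
We bound its nuclear norm, which controls both the trace and the operator norm. The first part contributes at most $C(1+\Delta)^2T/N$.

The other two parts are combinations of finitely many matrices such as $N^{-1}\sum_iS_1'\tilde x_{ij}v_i'FS_2$, with coefficients at most $C(1+\Delta)^2/\sqrt N$. Each of these matrices has expected squared Frobenius norm at most $CTn/N$. Its nuclear norm is therefore at most $Cn\sqrt{T/N}$ on a good event. Because $nT\le T^2\le N$, the total contribution is at most $C(1+\Delta)^2\varepsilon_L$. So Step 3 applies as before.

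Suppose next that $T(1-\theta)\le C_*$. Assume that $\Delta/(1+\Delta)\ge C'N^{-1/(2G)}$ for a large constant $C'$, since otherwise the desired bound already holds. The term $e_i$ changes only the means of the $\zeta_{ik}$, and it changes them by at most
$$
C(1+\Delta)\sqrt{T/N}\le C(1+\Delta)N^{-1/4}\le C\nu/\sqrt{C'}.
$$
Hence (10) holds with error $C/\sqrt T+C/\sqrt{C'}$. This is small enough for (11) when $T$ and $C'$ are large. In Step 6, append the bounded non-random coordinates $T^{-1}\iota_k'\tilde x_{ij}$ to $z_i$. Then $\zeta_{ik}/(1+\Delta)$ is again linear in $z_i$ with bounded coefficients, so that step holds uniformly in $(\tau,b)$.

In both cases, accepted pairs with $\tau<\theta$ satisfy $\delta\le Cr(\theta)$, and so $\Delta\le1$ for large $N$. By (14), the accepted set is bounded, and all our bounds extend to its closure. Part (i) now follows from (14).

**Step 3. Lower bound.** Add $x_{it}'\beta$ to both processes in the proof of Theorem 3.2(i), and consider the vectors $u_i(\theta_0,\beta)$. Under $\mathbb P_0$ their law is unchanged. Under $\mathbb P_1$, the law (12) is shifted by $\delta Rx_i\beta$, where $R$ is formed from $\theta_1$. The Kullback–Leibler divergence between the shifted and unshifted samples is at most
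$$
\frac{\Lambda\delta^2}{2}\Big\|\sum_l\beta_lX_lR'\Big\|_F^2\le C\delta^2\|\beta\|^2N\|R\|_F^2\le C\delta^2\|\beta\|^2NT^2.
$$
This is at most $Cc^2$ when $\delta\le ch_\beta$. Pinsker's inequality and the triangle inequality for total variation prove part (ii). ∎

### Proof of Theorem 4.2

By Bernstein's inequality, a union bound, and $\log N=o(T)$, we have $\max_i\|v_i\|\le C\sqrt T$ with probability tending to one. In the same way,
$$
\max_{i\ne k}\frac{|v_i'v_k|}{T}+\max_{i,\gamma}\frac{|\alpha_\gamma'v_i|}{T}\to_P0.
$$
On the event of Theorem 3.1 or 4.1(i), we have $\Delta=m(\theta-\hat\theta)\le CN^{-1/(2G)}$. Use (7), the bounds $\|R\|\le Cm$ and $\|f\|\le C\sqrt m$, and (14) if there are covariates. These give
$$
\max_iT^{-1/2}\|\hat u_i-\alpha_{g_i}-v_i\|\le C(\Delta+N^{-1/2})\to0.
$$
For large $N$, every group has at least three members. Hence, uniformly in $i\ne j$,
$$
\hat D(i,j)=\max_\gamma\big|T^{-1}(\alpha_{g_i}-\alpha_{g_j})'\alpha_\gamma\big|+o_P(1).
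$$
The maximum is zero if $g_i=g_j$. Otherwise it is at least $c_3/2$, because the expressions inside the absolute value for $\gamma=g_i$ and $\gamma=g_j$ differ by $T^{-1}\|\alpha_{g_i}-\alpha_{g_j}\|^2$. So, with probability at least $1-\eta-o(1)$, every within-group dissimilarity is smaller than every between-group dissimilarity. Single linkage stopped at $G$ clusters then returns the true groups. ∎
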